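# Bounds for redundant multicast routing with SRLG-diverse constraints: a short proof of the corrected hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract** Liang and Chaovalitwongse stated a hierarchy for the linear relaxations of four models of redundant multicast routing with shared risk link groups (SRLGs). We compare these relaxations, for nonnegative costs, by reading fractional solutions as random paths and trees. This gives short proofs, for arbitrary SRLGs, that the tree relaxation is strictly stronger than the edge relaxation, and that the worst ratio of the edge bound to the aggregated path bound equals the number of destinations. The other two published claims are that the edge relaxation is equivalent to the segregated path relaxation and strictly stronger than the aggregated one. We prove both when each SRLG lies within one link, and refute both in general with a five-node example. Unless P = NP, no polynomial-time lower bound can replace the edge relaxation and restore either claim.

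**Keywords** Linear relaxation · Multicast · Shared risk link groups

## 1 Introduction

An instance of redundant multicast routing with SRLG-diverse constraints (RMR-SRLGD) consists of a directed network $G=(V,E)$, two sources $S=\{s_1,s_2\}$, and a set $D\subseteq V\setminus S$ of $k\ge1$ destinations. Each edge has a cost $c_e\ge0$, and the edges are covered by groups $E_b$, $b\in B$. For each source one seeks a tree reaching all of $D$, so that no group meets both paths to any one destination. The total cost of the two trees is to be minimized. We call an instance *feasible* if such trees exist.

A group represents edges that can fail together, such as fibers in one conduit of a television distribution network [1]. Such groups make even point-to-point routing hard [2,7,10], so lower bounds are important. Comparisons of linear relaxations are classical for Steiner trees [5]. Edge and path models have also been studied for a variant in which shared risks are priced [9], and for network design with service requirements [6].

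Liang and Chaovalitwongse [8] compared an edge model $M_E$, two path models $M_{P1},M_{P2}$, and a tree model $M_T$. In their notation, $LM$ is obtained from $M$ by letting binary variables range over $[0,1]$, and $\nu(LM)$ is its optimum ($+\infty$ if it is infeasible). Two relaxations are *equivalent* if their values always agree. One is *strictly stronger* than another if its value is never smaller and is sometimes larger. The hierarchy in [8, Lemmas 1–3] consists of four claims.

- **(H1)** $LM_{P1}$ and $LM_E$ are equivalent.
- **(H2)** $LM_E$ is strictly stronger than $LM_{P2}$.
- **(H3)** The largest possible value of $\nu(LM_E)/\nu(LM_{P2})$ is $k$.
- **(H4)** $LM_T$ is strictly stronger than $LM_E$.

**The hierarchy cannot be proved as printed, because (H1) and (H2) are false for general groups.** We prove (H3) and (H4) with no restriction on the groups, together with corrected forms of (H1) and (H2). We also prove all four claims for *single-link* instances, in which each group is contained in a set $\{(i,j),(j,i)\}$. Allowing one group of two other edges already breaks (H1) and (H2). We know of no earlier correction, and of no proof besides the one offered in [8].

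The simplification comes from comparing every model with $LM_{P1}$, whereas [8] compares every model with $LM_E$. Flow constraints then enter only once. The aggregated model is handled by comparing a mean with a maximum over the same feasible set, and the tree model by the fact that a tree contains its paths.

The ingredients are not new. The maps from trees to paths and from paths to flows, and the comparison of mean and maximum, appear in [8]. Path decomposition, which we prove in the form needed, is classical [3]. The example in Lemma 3 is the familiar fractional cover of a triangle. Gudapati, Malaguti and Monaci [6, Sect. 2.3] use the same gap of $3/2$ against $2$, and also separate a path relaxation from an edge relaxation under different side constraints.

Sections 2, 3 and 4 treat the edge, path and tree models. Section 5, which the main proof does not use, explains why the two false claims have no efficient repair. Section 6 assembles the hierarchy.

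## 2 Edge-based model

The model has three families of binary variables.

- $y_e^s$ indicates that source $s$ pays for edge $e$.
- $x_e^{sd}$ indicates that the route from $s$ to $d$ uses $e$.
- $z_b^{sd}$ indicates that this route is exposed to group $b$.

Throughout, constraints hold for all values of their free indices.

$$
\begin{aligned}
(M_E)\quad \min\ &\sum_{s\in S}\sum_{e\in E}c_e y_e^s &&(1)\\
\text{s.t. }&x_e^{sd}\le y_e^s, &&(2)\\
&\sum_{e\text{ leaving }i}x_e^{sd}-\sum_{e\text{ entering }i}x_e^{sd}=\sigma_i^{sd}, &&(3)\\
&x_e^{sd}\le z_b^{sd}\quad(e\in E_b), &&(4)\\
&z_b^{s_1d}+z_b^{s_2d}\le1. &&(5)
\end{aligned}
$$

Here $\sigma_i^{sd}$ is $1$ for $i=s$, $-1$ for $i=d$, and $0$ otherwise. Thus Eq. 3 makes $x^{sd}$ a unit flow from $s$ to $d$, and Eqs. 4–5 express diversity.

## 3 Path-based models

Both path models use the following notation.

- $P^{sd}$ is the set of simple directed paths from $s$ to $d$.
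- $u_p$ is a binary variable selecting path $p$.
- $f_e^{sd}$ is the sum of $u_p$ over the paths $p\in P^{sd}$ containing $e$.
- $r_b^{sd}$ is the sum of $u_p$ over the paths $p\in P^{sd}$ meeting $E_b$.

Their common constraints are

$$\sum_{p\in P^{sd}}u_p=1,\qquad r_b^{s_1d}+r_b^{s_2d}\le1. \tag{6}$$

Call a nonnegative solution $u$ of Eq. 6 a *routing*. It gives the distribution of a random path $p^{sd}$ for each pair $(s,d)$, and

$$f_e^{sd}=\Pr[e\in p^{sd}],\qquad r_b^{sd}=\Pr[p^{sd}\text{ meets }E_b].$$

### 3.1 Segregated path-based model

The model $M_{P1}$ minimizes Eq. 1 subject to Eq. 6 and

$$f_e^{sd}\le y_e^s. \tag{7}$$

**Lemma 1**

(a) *Every feasible solution of $LM_{P1}$ yields one of $LM_E$ with the same $y$.*

(b) *On single-link instances, the converse also holds.*

(c) *For each $C>2$, there is a feasible instance with five nodes and one destination for which $\nu(LM_E)\le4$ and $\nu(LM_{P1})=C+2$.*

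*Proof* (a) Take $x=f$ and $z=r$. An average of $s$–$d$ paths is a unit flow, which gives Eq. 3. A path containing an edge of $E_b$ meets $E_b$, which gives Eq. 4. Equations 2 and 5 follow from Eqs. 7 and 6.

(b) Fix $s$ and $d$. For each pair of opposite edges, subtract the smaller of their two values in $x^{sd}$ from both. The result is a unit flow that is positive on at most one edge of each group.

We split this flow into paths. While its value $\lambda$ is positive, its positive edges contain an $s$–$d$ path. Otherwise, the set of nodes reachable from $s$ along positive edges would have net outflow $\lambda$ but no positive edge leaving it. Give such a path a weight equal to the smaller of $\lambda$ and its least edge flow, and subtract that weight along the path. Each step exhausts an edge or the value, so the process ends with weights $u_p$ summing to one.

By construction, $f_e^{sd}\le x_e^{sd}\le y_e^s$. The chosen paths together use at most one edge of $E_b$. If they use $e\in E_b$, then $r_b^{sd}=f_e^{sd}\le z_b^{sd}$, and if they use none, then $r_b^{sd}=0$. Hence Eq. 5 gives the inequality in Eq. 6.

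(c) Take nodes $s_1,s_2,a_1,a_2,d$. Include the six edges $(s_i,a_j)$ and $(a_j,d)$, $i,j\in\{1,2\}$, at cost $1$, and the edge $(s_1,d)$ at cost $C$. One group is $\{(a_1,d),(a_2,d)\}$, and every other edge forms its own group.

Every path from $s_2$ to $d$ meets the two-edge group. Equation 6 therefore forces $s_1$ to use $(s_1,d)$ with probability one. The cost is at least $C+2$, and the diverse paths $s_1\to d$ and $s_2\to a_1\to d$ attain it.

In $LM_E$, let each source send half a unit through each $a_j$. Set $y_e^s=x_e^{sd}$ and every $z_b^{sd}=1/2$. This satisfies Eqs. 2–5 at cost $4$. □

Part (c) locates the error in [8]. Equation 14 there identifies $z_b^{sd}$ with $r_b^{sd}$, which is legitimate when passing from paths to edges. In the other direction, $z_b^{sd}$ need only bound the probability of each single edge of $E_b$. It can be smaller than the probability of meeting the group.

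### 3.2 Aggregated path-based model

The model $M_{P2}$ minimizes Eq. 1 subject to Eq. 6 and

$$\frac1k\sum_{d\in D}f_e^{sd}\le y_e^s. \tag{8}$$

**Lemma 2** *Every instance satisfies*

$$\nu(LM_{P2})\le\nu(LM_{P1})\le k\,\nu(LM_{P2}).$$

*For each $k$, some feasible single-link instance has $\nu(LM_{P1})=2k$ and $\nu(LM_{P2})=2$.*

*Proof* The two relaxations have the same routings. For a fixed routing, a cheapest choice of $y_e^s$ is the maximum of the $k$ numbers $f_e^{sd}$ in $LM_{P1}$, and their mean in $LM_{P2}$. These numbers are nonnegative, so

$$\text{mean}\le\text{maximum}\le k\cdot\text{mean}.$$

Multiply by $c_e$, sum over $s$ and $e$, and minimize over routings.

For the example, take only the $2k$ edges $(s,d)$, each of cost $1$ and in its own group. There is exactly one routing. Each edge serves one destination, so it contributes $1$ to $\nu(LM_{P1})$ and $1/k$ to $\nu(LM_{P2})$. □

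## 4 Tree-based model

The last model selects whole trees.

- $T_s$ is the set of trees directed away from the root $s$ and containing $D$.
- $w_t$ is a binary variable selecting tree $t$, whose cost is $c_t=\sum_{e\in t}c_e$.
- $\gamma_{bd}^t$ is $1$ if the path in $t$ from its root to $d$ meets $E_b$, and $0$ otherwise.

$$
\begin{aligned}
(M_T)\quad\min\ &\sum_{s\in S}\sum_{t\in T_s}c_tw_t &&(9)\\
\text{s.t. }&\sum_{t\in T_s}w_t=1,\qquad \sum_{s\in S}\sum_{t\in T_s}\gamma_{bd}^tw_t\le1. &&(10)
\end{aligned}
$$

**Lemma 3** *Every instance satisfies $\nu(LM_{P1})\le\nu(LM_T)$. The inequality is strict on some feasible single-link instance.*

*Proof* A feasible $w$ gives a random tree $t_s$ for each source. Let $p^{sd}$ be its path to $d$, and put $y_e^s=\Pr[e\in t_s]$. Equation 10 says that the distributions of these paths form a routing. Equation 7 holds because $p^{sd}\subseteq t_s$. The objectives in Eqs. 1 and 9 both equal the expected total cost of the trees.

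For strictness, take intermediate nodes $a_1,a_2,a_3$ and destinations $d_1,d_2,d_3$. Include the edges $(s_1,a_i)$ at cost $1$. Include the edges $(a_i,d_j)$ for $i\ne j$, and all edges $(s_2,d_j)$, at cost $0$. Put each edge in its own group. No edge is reachable from both sources, so diversity is automatic.

No single $a_i$ reaches all destinations, while any two together do. Hence $\nu(LM_T)=2$. In $LM_{P1}$, route from $s_1$ to each $d_j$ through each of its two intermediate nodes with probability $1/2$. Then $y_e^{s_1}=1/2$ suffices on the three edges of cost $1$, so $\nu(LM_{P1})\le3/2$. □

## 5 Computational complexity

One might hope to recover (H1) or (H2) by adding polynomially many valid inequalities to $M_E$. The next result rules out any efficient construction of this kind unless P = NP. Hardness of integral diverse routing is due to Hu [7], and encoding a covering problem by a chain of labeled alternatives is a standard device for minimum-color paths (see [2,10]). The additional step here is an averaging argument that reaches the relaxation.

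**Proposition 1** *Unless P = NP, no polynomial-time algorithm always returns a number between $\nu(LM_{P2})$ and the optimum of RMR-SRLGD. This holds even for feasible instances with one destination, where $LM_{P1}$ and $LM_{P2}$ coincide.*

*Proof* Let $H$ be a graph on $\{1,\dots,n\}$ with $m\ge1$ edges, and let $1\le q\le n$. Deciding whether $H$ has a vertex cover of size at most $n-q$ is NP-complete [4]. We build a network of zero-cost labeled edges, in which the edges with a given label form a group.

Take nodes $s_1=h_0,h_1,\dots,h_m=d$. If the $\ell$th edge of $H$ is $\{v,v'\}$, join $h_{\ell-1}$ to $h_\ell$ by two new two-edge paths, one labeled $v$ and the other $v'$. The labels on any path through this chain form a vertex cover, and every vertex cover contains the labels of some such path.

Next take nodes $g_{\ell,v}$ for $1\le\ell\le q$ and $1\le v\le n$. Add the edges $(s_2,g_{1,v})$ and $(g_{q,v},d)$, and the edges $(g_{\ell,v'},g_{\ell+1,v})$ for $\ell<q$ and $v'<v$. Label each of them $v$. The label sets of the $s_2$–$d$ paths are exactly the $q$-element subsets of $\{1,\dots,n\}$. Finally, add $(s_1,d)$ at cost $1$ in its own group, which makes the instance feasible.

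If the desired cover exists, route $s_1$ within its labels and $s_2$ outside them. The optimum is then zero. Conversely, if $\nu(LM_{P2})=0$, some routing avoids $(s_1,d)$. Summing the inequality in Eq. 6 over the $n$ labels gives

$$\mathbb E[\text{number of labels on }p^{s_1d}]+q\le n,$$

so some vertex cover has size at most $n-q$. The returned number is therefore zero exactly when the desired cover exists. □

## 6 Conclusion

Lemmas 1–3 determine how every pair of the four relaxations compares. Figure 1 shows the result.

**Theorem 1** *Consider RMR-SRLGD with nonnegative costs, and let $k=|D|$.*

(a) *For arbitrary groups, $LM_T$ is strictly stronger than $LM_{P1}$, which is strictly stronger than each of $LM_E$ and $LM_{P2}$. In particular, (H4) holds and (H1) fails.*

(b) *For arbitrary groups, $\nu(LM_E)\le k\,\nu(LM_{P2})$. For every $k$, equality holds with finite positive values on some single-link instance. Thus (H3) holds.*

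(c) *On the class of single-link instances, all of (H1)–(H4) hold.*

(d) *For arbitrary groups, each of $\nu(LM_E)$ and $\nu(LM_{P2})$ can exceed the other. Thus (H2) fails.*

*Proof* Part (a) follows from Lemma 1(a,c), Lemma 2 with its example for $k\ge2$, and Lemma 3. Lemmas 1(a) and 2 give the inequality in (b). On single-link instances, Lemma 1(a,b) gives $\nu(LM_E)=\nu(LM_{P1})$. Substituting this into Lemmas 2 and 3 proves the rest of (b), and (c).

For (d), the example in Lemma 2 has $\nu(LM_E)>\nu(LM_{P2})$ when $k\ge2$. The example in Lemma 1(c) has $k=1$, so $\nu(LM_{P2})=\nu(LM_{P1})=C+2>4\ge\nu(LM_E)$. □

```
   Single-link groups          Arbitrary groups

          LM_T                       LM_T
           |                          |
      LM_E = LM_P1                  LM_P1
           |                        /   \
         LM_P2                   LM_E   LM_P2
```

**Fig. 1** Each line descends to a strictly weaker relaxation. The left diagram is the hierarchy stated in [8], and the right diagram replaces it for general SRLGs.
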